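\documentclass[journal,10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\ox}{\overline{\mathbf{x}}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_n}
\DeclareMathOperator{\sgn}{sgn}

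\begin{document}
\title{A Short Proof of the Gaussian Limit for One-bit Quantized Box-Constrained Precoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the one-bit precoder that transmits the signs of the box-constrained regularized zero-forcing solution. The channel is real i.i.d.\ Gaussian, the symbols are uniform BPSK, and the number of users is proportional to the number $n$ of antennas. The regularization parameter is positive, or zero with at least as many users as antennas. Ma, Kammoun, Alouini and Al-Naffouri developed a new Gaussian min-max theorem to show that, in empirical distribution, the noise-free received signal is a multiple of the symbol plus Gaussian noise. We give a short proof of their result. By rotational invariance, only two scalars have to be computed. The standard convex Gaussian min-max theorem and the optimality conditions determine them up to one remainder vector, which we control by a piecewise linear change of variables. The proof also improves the probability bound for a Wasserstein deviation of order $\epsilon$ from $C\epsilon^{-6}\exp(-cn\epsilon^{12})$ to $C\exp(-cn\epsilon^{4})$, and the power $4$ is optimal for the joint law of the signal and the symbols.
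\end{abstract}

\section{Introduction}
One-bit digital-to-analog converters make large antenna arrays cheaper and less power hungry, but they leave each antenna with only two output values. Since searching over all sign vectors is impractical, a common design solves a convex relaxation and transmits the signs of its solution $\hx$. The users then observe a noisy multiple of $\bH\sgn(\hx)$, where $\bH$ is the channel matrix. This vector is hard to analyze, because $\hx$ depends on $\bH$ implicitly and the quantizer is discontinuous.

\noindent{\bf Related works.} Quantized linear precoders were treated rigorously in \cite{linear}, and the non-quantized box-constrained precoder was studied in \cite{tsp,selection} with the convex Gaussian min-max theorem (CGMT) \cite{gordon,toh}. The result that concerns us is the main theorem of Ma, Kammoun, Alouini and Al-Naffouri \cite[Theorem 7]{source}. It identifies the limiting joint law of $\bH\sgn(\hx)$ and the symbols, with an exponential deviation bound. Its proof extends Gordon's inequality to vectors that have no small entries and a prescribed correlation with their signs. To apply that extension, the authors import concentration results from \cite{selection}, move the small entries away from zero, deform the vectors so that the correlation lies on a grid, and analyze a second auxiliary problem.

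Wu, Ma, Liu and Clerckx \cite{amp,amp2} reach the corresponding limit through approximate message passing (AMP). Their method also handles more general quantizers and an optimized box size. It requires state evolution, convergence of the iterates to the minimizer, and smoothing of the quantizer. It assumes a positive regularization parameter and gives a limit without a deviation bound.

Several ideas in our argument have a history outside precoding. Inverting the optimality conditions to obtain a density with an explicit Jacobian is the estimator augmentation of Zhou \cite{zhou}; see also \cite{selective}. It may be viewed as an elementary case of the Kac--Rice formula. Conditioning a Gaussian matrix on linear observations is the technique of \cite{bolthausen,bm}, applied to optimality conditions in \cite{cad}. The closest method is that of Zhang and Li \cite{zhangli}. For iterated linear programs, they show that the matrix conditioned on the optimizers is a Gaussian matrix reweighted by squared determinants, and they remove the weight with entropy and transportation inequalities. Finally, our use of the standard CGMT follows the localization arguments of \cite{mm,selection}.

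\noindent{\bf Contributions.} We prove \cite[Theorem 7]{source} under its original hypotheses, listed below as Assumptions \ref{as1}--\ref{as3}. The limiting law is that of \cite{source}. What this paper adds is the following.
\begin{enumerate}
\item A short treatment of the quantizer: the analysis needs the part of the channel that is left free by the optimality conditions in one direction only. Along that direction, the Jacobian is a sum of squares of affine functions of a Gaussian vector, and the Cauchy--Schwarz inequality removes it. This step replaces the new comparison theorem of \cite{source} and the constructions needed to apply it. It involves no iteration, smoothing, or counting of small entries.
\item A self-contained proof: no result of \cite{source,tsp,selection} is assumed. We use the standard CGMT, textbook concentration inequalities \cite{blm,vershynin}, and the mean Wasserstein error of an i.i.d.\ Gaussian sample \cite{fg}.
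\item A sharper bound: the exponent $n\epsilon^{12}$ becomes $n\epsilon^4$, which is optimal for the joint empirical law.
\end{enumerate}
Section \ref{sec:model} describes the model. Section \ref{sec:box} states the facts we need on the non-quantized precoder, and Section \ref{sec:quant} states the main theorem. The proofs are in the Appendices, with the central step in Appendix \ref{app:key}.

\noindent{\bf Notations.} We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Euclidean (or operator), $\ell_1$ and $\ell_\infty$ norms. In both $\R^n$ and $\R^m$, we set $\ip{\bu}{\bv}=\bu^T\bv/n$ and $|\bu|_n=\|\bu\|/\sqrt n$. The orthogonal projection onto $\bv^\perp$ is $\bP_{\bv}^\perp$. The function $\Pi$ clips to $[-A,A]$. Both $\Pi$ and $\sgn$ act entrywise, with $\sgn(0)=1$. The variable $G$ is standard Gaussian with tail function $Q$, and $S$ is an independent uniform sign. The measure $\hat\mu(\bd,\bs)$ is the empirical law of the pairs $(d_i,s_i)$, and $\mathcal W_2$ is the quadratic Wasserstein distance. The positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on the parameters $\delta,\lambda,A,L$ below and may change from line to line.

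\section{System model and problem formulation}\label{sec:model}
A base station with $n$ antennas sends a symbol vector $\bs\in\{\pm1\}^m$ to $m$ users through a channel $\bH\in\R^{m\times n}$. Fix $A,L\in(0,\infty)$ and $\lambda\ge0$, and let $\mathcal S_x=[-A,A]^n$. The non-quantized precoder and its residual are
\begin{equation}\label{eq:problem}
\hx=\arg\min_{\bx\in\mathcal S_x}\mathcal P(\bx),\qquad
\mathcal P(\bx):=|\bH\bx-\bs|_n^2+\lambda|\bx|_n^2,\qquad
\br:=\bH\hx-\bs .
\end{equation}
The station transmits $L\sgn(\hx)$. The users receive $\mathbf y=\bd+\mathbf z$, where
$$\bd:=L\,\bH\sgn(\hx)$$
is called the distortion vector in \cite{source}, and $\mathbf z\sim\mathcal N(0,\sigma^2\mathbf I_m)$ is independent noise with $\sigma>0$. Each user multiplies its observation by a factor $\kappa>0$.

\noindent{\bf Performance metrics.} Following \cite{source}, we consider a lower bound on the average signal-to-distortion-plus-noise ratio (SDNR), and the bit error rate (BER):
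$$
{\rm SDNR}^l=\Big(\frac1m\E\|\kappa\bd-\bs\|^2+\kappa^2\sigma^2\Big)^{-1},\qquad
{\rm BER}=\frac1m\sum_{i=1}^m\mathbf 1_{\{\sgn(y_i)\ne s_i\}}.
$$

\section{Performance analysis of the non-quantized precoder}\label{sec:box}
\begin{assumption}[Dimensions]\label{as1}
The ratio $\delta=m/n>0$ is fixed.
\end{assumption}
\begin{assumption}[Channel and symbols]\label{as2}
The entries of $\bH$ are i.i.d.\ $\mathcal N(0,1/n)$. The vector $\bs$ is uniform on $\{\pm1\}^m$ and independent of $\bH$.
\end{assumption}
\begin{assumption}[Regularization]\label{as3}
Either $\lambda>0$, or $\lambda=0$ and $\delta\ge1$.
\end{assumption}
Under these assumptions, $\mathcal P$ is almost surely strictly convex, so $\hx$ is unique. The limits are expressed through the scalar system of \cite[Proposition 1]{source}. For completeness, we prove its solvability in Appendix \ref{app:tech}.

\begin{proposition}\label{prop:scalar}
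Under Assumption \ref{as3}, exactly one pair $(\tau,\beta)\in(0,\infty)^2$ satisfies
\begin{equation}\label{eq:system}
\delta\tau^2=1+\E[X^2],\qquad \beta=2\delta\tau-2\E[GX],\qquad
\text{where } X=\Pi(G/\alpha),\quad \alpha=\frac1\tau+\frac{2\lambda}\beta .
\end{equation}
It is the saddle point of
$$
\varphi(\tau,\beta)=\frac{\tau\beta\delta}2+\frac\beta{2\tau}-\frac{\beta^2}4
+\E\min_{|x|\le A}\Big\{\Big(\frac\beta{2\tau}+\lambda\Big)x^2-\beta Gx\Big\}.
$$
\end{proposition}
From now on, $\tau,\beta,\alpha,X$ refer to this solution, which is denoted by $(\tau^\star,\beta^\star)$ in \cite{source}. We set
$$b=\beta/2,\qquad p_1=\E|X|,\qquad p_2=\E[X^2]=\delta\tau^2-1,\qquad \varphi^\star=b^2+\lambda p_2 .$$
Since $b\alpha=b/\tau+\lambda$ and $\E[GX]=\delta\tau-b$, we have
\begin{equation}\label{eq:identity}
b\,\E[(\alpha X-G)X]=\varphi^\star-b/\tau .
\end{equation}
We need only four scalar statistics of the non-quantized precoder.

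\begin{theorem}[Concentration of four statistics]\label{th:box}
Under Assumptions \ref{as1}--\ref{as3}, for $0<\epsilon\le1/2$, with probability at least $1-C\exp(-cn\epsilon^4)$,
$$
\frac{\|\hx\|_1}n=p_1+O(\epsilon),\quad |\hx|_n^2=p_2+O(\epsilon),\quad
|\br|_n^2=b^2+O(\epsilon),\quad \ip{\br}{\bs}=-\frac b\tau+O(\epsilon).
$$
\end{theorem}
\begin{proof}See Appendix \ref{app:box}.\end{proof}

\section{Performance analysis of the quantized precoder}\label{sec:quant}
The gain and the variance found in \cite{source} are
$$
\xi^\star=\frac{L\,\E|G|}{\delta\tau},\qquad
\zeta^\star=L^2-2L\xi^\star p_1+(\xi^\star)^2p_2=\E\big[(L-\xi^\star|X|)^2\big].
$$
Note that $\zeta^\star>0$, because $|X|$ is not constant. Let $\tilde\mu^\star_{ES}$ be the law of $(\sqrt{\zeta^\star}G+\xi^\star S,\,S)$.

\begin{theorem}[Convergence of the joint law of the distortion and the symbols]\label{th:main}
Under Assumptions \ref{as1}--\ref{as3}, there are positive constants $\chi,C,c$ and $\epsilon_0\le1/2$, depending only on $\delta,\lambda,A,L$, such that for all $n$ and all $0<\epsilon\le\epsilon_0$,
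$$
\PP\Big[\mathcal W_2\big(\hat\mu(\bd,\bs),\tilde\mu^\star_{ES}\big)^2>\chi\epsilon^2\Big]
\le C\exp(-cn\epsilon^4)\le\frac C{\epsilon^6}\exp(-cn\epsilon^{12}).
$$
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

The weaker of the two bounds is \cite[Theorem 7]{source}. The power $4$ cannot be lowered, because of the symbols alone. Indeed, let $\bar s=\frac1m\sum_is_i$. Any coupling must move a mass $|\bar s|/2$ between $s=1$ and $s=-1$, so the squared distance is at least $2|\bar s|$. By Cram\'er's theorem, for fixed $\chi$, fixed small $\epsilon$ and large $n$, we have $\PP[2|\bar s|>\chi\epsilon^2]\ge\exp(-\chi^2m\epsilon^4)$.

The performance formulas of \cite[Theorems 8 and 9]{source} follow.
\begin{corollary}[Convergence of the SDNR lower bound and the BER]\label{cor}
Under Assumptions \ref{as1}--\ref{as3}, with $\kappa=1/\xi^\star$, as $n\to\infty$,
$$
{\rm SDNR}^l\to\frac{(\xi^\star)^2}{\zeta^\star+\sigma^2},\qquad
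{\rm BER}\to Q\Big(\frac{\xi^\star}{\sqrt{\zeta^\star+\sigma^2}}\Big)\quad\text{in probability}.
$$
\end{corollary}
\begin{proof}See Appendix \ref{app:tech}.\end{proof}

\noindent{\bf Comparison with Bussgang's decomposition.} The proof starts from the orthogonal decomposition $\sgn(\hx)=a\hx+\bw$ with $\bw\perp\hx$. A Bussgang-type heuristic treats all of $\bH\bw$ as independent noise. We show that the part of $\bH\bw$ orthogonal to $\br$ does have the norm, and the correlation with $\bs$, of such noise. The part along $\br$ is dictated by the optimality conditions. Without a box it vanishes, since $\bH^T\br=-\lambda\hx$. With a box it need not vanish, which accounts for the discrepancy reported in \cite{source}.

\section{Conclusion}
For a Gaussian channel and BPSK symbols, and under Assumption \ref{as3}, the limiting law of the one-bit quantized box-constrained precoder follows from four statistics of the non-quantized solution, one change of variables and rotational invariance. The only comparison inequality needed is the standard CGMT, and the resulting deviation bound has the optimal power of $\epsilon$.

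\appendices
\section{About the standard CGMT}\label{app:cgmt}
\noindent{\bf Statement \cite[Theorem 3]{toh}.} Let $\mathbf G\in\R^{m\times n}$, $\bg\in\R^m$ and $\bh\in\R^n$ have independent standard Gaussian entries. Let $\bx$ and $\bu$ range over compact sets, let $\psi$ be continuous, and put
$$
\Phi=\min_{\bx}\max_{\bu}\ \bu^T\mathbf G\bx+\psi(\bx,\bu),\qquad
\phi=\min_{\bx}\max_{\bu}\ \|\bx\|\bg^T\bu-\|\bu\|\bh^T\bx+\psi(\bx,\bu).
$$
Then $\PP[\Phi<v]\le2\PP[\phi\le v]$ for every $v\in\R$. If the sets are convex and $\psi$ is convex-concave, then also $\PP[\Phi>v]\le2\PP[\phi\ge v]$.

\noindent{\bf Application to least squares.} For fixed $\bs$ and $t\in\R$, define
$$
\mathcal P_t(\bx)=|\bH\bx-t\bs|_n^2+\lambda|\bx|_n^2,\qquad
\mathcal L_t(\bx)=\Big(\big|\,|\bx|_n\bg-t\bs\big|_n-\ip{\bh}{\bx}\Big)_+^2+\lambda|\bx|_n^2 .
$$
For every deterministic continuous function $f$ on $\mathcal S_x$,
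\begin{align}
\PP\Big[\min_{\mathcal S_x}(\mathcal P_t-f)<v\Big]&\le2\PP\Big[\min_{\mathcal S_x}(\mathcal L_t-f)\le v\Big],\label{eq:lower}\\
\PP\Big[\min_{\mathcal S_x}\mathcal P_t>v\Big]&\le2\PP\Big[\min_{\mathcal S_x}\mathcal L_t\ge v\Big].\label{eq:upper}
\end{align}
To see this, write $|\bv|_n^2=\max_{\bu}\{2\ip{\bu}{\bv}-|\bu|_n^2\}$, apply the CGMT with $|\bu|_n\le R$, and let $R\to\infty$. For each realization, the restriction on $\bu$ is inactive in both problems once $R$ is large.

\section{Proof of Theorem \ref{th:box}}\label{app:box}
Fix $\bs\in\{\pm1\}^m$, and let
$\Delta(\bx)=\big|\|\bx\|_1/n-p_1\big|+\big||\bx|_n^2-p_2\big|$.

\subsection{Bounds for the auxiliary problem}
Let $\ox=\Pi(\bh/\alpha)$. By Bernstein's inequality, with probability at least $1-C\exp(-cn\epsilon^4)$, the five quantities
$$|\bg|_n^2,\quad \ip{\bg}{\bs},\quad \|\ox\|_1/n,\quad |\ox|_n^2,\quad \ip{\bh}{\ox}$$
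are within $\epsilon^2$ of their means $\delta$, $0$, $p_1$, $p_2$ and $\delta\tau-b$. We work on this event. Since $1+p_2=\delta\tau^2$, uniformly in $\bx\in\mathcal S_x$ and $|t-1|\le\epsilon$,
$$
\big|\,|\bx|_n\bg-t\bs\big|_n=\frac N\tau+O(\epsilon^2),\qquad
N:=\sqrt{(t^2+|\bx|_n^2)(1+|\ox|_n^2)} .
$$
Taking $t=1$ and $\bx=\ox$ gives
\begin{equation}\label{eq:aoupper}
\mathcal L_1(\ox)=\varphi^\star+O(\epsilon^2).
\end{equation}

For a lower bound, let $M=t+\ip{\ox}{\bx}$. Expanding and using the Cauchy--Schwarz inequality gives
$$2N(N-M)\ge N^2-M^2\ge|\bx-t\ox|_n^2 .$$
Moreover, $N\le C$ and $\Delta(\bx)\le C|\bx-t\ox|_n+C\epsilon$. Hence $N\ge M+c\Delta(\bx)^2-C\epsilon^2$. We combine this with the tangent bounds $(y)_+^2\ge2by-b^2$ and $|\bx|_n^2\ge2\ip{\ox}{\bx}-|\ox|_n^2$. For a constant $c_0>0$, we get
$$
\mathcal L_t(\bx)\ge\frac{2bt}\tau+2b\ip{\alpha\ox-\bh}{\bx}-\varphi^\star+c_0\Delta(\bx)^2-C\epsilon^2 .
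$$
Because $\ox$ is the projection of $\bh/\alpha$ onto $\mathcal S_x$, and by \eqref{eq:identity},
$$b\ip{\alpha\ox-\bh}{\bx}\ge b\ip{\alpha\ox-\bh}{\ox}=\varphi^\star-b/\tau+O(\epsilon^2).$$
Therefore, for all $\bx\in\mathcal S_x$,
\begin{equation}\label{eq:aolower}
\mathcal L_t(\bx)-c_0\Delta(\bx)^2\ge\varphi^\star+\frac{2b}\tau(t-1)-C\epsilon^2 .
\end{equation}

\subsection{Transfer to the primary problem}
Apply \eqref{eq:upper} to \eqref{eq:aoupper}. Apply \eqref{eq:lower} to \eqref{eq:aolower}, with $f=c_0\Delta^2$ and $t=1\pm\epsilon$, and note that
$\mathcal P_{1\pm\epsilon}(\hx)=\mathcal P(\hx)\mp2\epsilon\ip{\br}{\bs}+\delta\epsilon^2$.
With probability at least $1-C\exp(-cn\epsilon^4)$, the three comparisons give
$$
C\epsilon^2\ \ge\ \mathcal P(\hx)-\varphi^\star\ \ge\ c_0\Delta(\hx)^2+2\epsilon\Big|\ip{\br}{\bs}+\frac b\tau\Big|-C\epsilon^2 .
$$
Thus $\Delta(\hx)$, $\ip{\br}{\bs}+b/\tau$ and $\mathcal P(\hx)-\varphi^\star$ are all $O(\epsilon)$. Finally, $|\br|_n^2=\mathcal P(\hx)-\lambda|\hx|_n^2=b^2+O(\epsilon)$.\qed

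\section{Proof of Theorem \ref{th:main}}\label{app:main}
\subsection{Preliminaries and organization of the proof}
By scaling, we may take $L=1$. By enlarging $C$, we may take $m\ge2$. Set
\begin{equation}\label{eq:defs}
\bq=\sgn(\hx),\qquad \bw=\bP_{\hx}^\perp\bq,\qquad \be=\bP_{\br}^\perp\bH\bw ,
\end{equation}
so that $\bd=\bH\bq$ and $|\bw|_n\le1$. We first state an estimate for the remainder $\be$. We then compute the two scalars
$$\xi_n=\frac{\bs^T\bd}m,\qquad \zeta_n=\frac{\|\bd-\xi_n\bs\|^2}m,$$
and conclude by rotational invariance.

\subsection{Concentration of the remainder}
\begin{theorem}\label{th:key}
Let Assumptions \ref{as1} and \ref{as3} hold, let $\bH$ have i.i.d.\ $\mathcal N(0,1/n)$ entries, and let $\bs$ be any fixed vector in $\R^m$. Define $\hx,\br,\bw,\be$ by \eqref{eq:problem} and \eqref{eq:defs}. For $0<\epsilon\le1$, let $\mathcal B$ be the event that $\br\ne0$ and
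$$
\big||\be|_n^2-\delta|\bw|_n^2\big|>\epsilon\qquad\text{or}\qquad|\ip{\be}{\bs}|>\epsilon|\bs|_n .
$$
Then $\PP[\mathcal B]\le C\exp(-cn\epsilon^2)$, where $C$ and $c$ depend only on $\delta$.
\end{theorem}
\begin{proof}See Appendix \ref{app:key}.\end{proof}

\subsection{Computation of the two scalars}
We work on the event of Theorem \ref{th:box} and outside $\mathcal B$. This has probability at least $1-C\exp(-cn\epsilon^4)$. We write $\approx$ for equality up to $O(\epsilon)$, and choose $\epsilon_0$ so small that $|\hx|_n^2\ge p_2/2$ and $|\br|_n^2\ge b^2/2$.

\noindent\underline{\it Step 1: Decomposition.} Since $\ip{\hx}{\bq}=\|\hx\|_1/n$, we have $\bq=a\hx+\bw$ with
$$a\approx p_1/p_2,\qquad |\bw|_n^2\approx1-p_1^2/p_2 .$$
Now $\bH\hx=\bs+\br$, the vector $\bH\bw-\be$ is parallel to $\br$, and $\be\perp\br$. Hence
\begin{equation}\label{eq:decomp}
\bd=a\bs+k\br+\be,\qquad k=\frac{\ip{\br}{\bd}-a\ip{\br}{\bs}}{|\br|_n^2}.
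\end{equation}

\noindent\underline{\it Step 2: The component along the residual.} For each $j$, either $|\hat x_j|<A$, in which case optimality gives $[\bH^T\br+\lambda\hx]_j=0$, or $q_j=\hat x_j/A$. Thus $\bH^T\br+\lambda\hx$ is orthogonal to $\bq-\hx/A$, that is,
$$
\ip{\br}{\bd}+\lambda\ip{\hx}{\bq}
=\frac{|\br|_n^2+\ip{\br}{\bs}+\lambda|\hx|_n^2}A\approx\frac{\varphi^\star-b/\tau}A .
$$
Likewise, either $\alpha X=G$ or $\sgn(X)=X/A$. So \eqref{eq:identity} gives
$$
\frac{\varphi^\star-b/\tau}A=b\,\E[(\alpha X-G)\sgn(X)]=\Big(\frac b\tau+\lambda\Big)p_1-b\delta\tau\xi^\star .
$$
It follows that $\ip{\br}{\bd}\approx bp_1/\tau-b\delta\tau\xi^\star$. Substituting in \eqref{eq:decomp} and using $1+p_2=\delta\tau^2$, we obtain
$$k\approx\frac{\delta\tau}b\,\theta,\qquad\text{where }\theta:=\frac{p_1}{p_2}-\xi^\star .$$

\noindent\underline{\it Step 3: Gain and variance.} Outside $\mathcal B$, we have $\ip{\be}{\bs}\approx0$ and $|\be|_n^2\approx\delta|\bw|_n^2$. By \eqref{eq:decomp},
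$$\xi_n-a=\frac{k\ip{\br}{\bs}+\ip{\be}{\bs}}\delta\approx-\theta,\qquad\text{so that}\quad\xi_n\approx\xi^\star .$$
By Pythagoras' theorem,
$$
\zeta_n=\frac{k^2|\br|_n^2+|\be|_n^2}\delta-(\xi_n-a)^2
\approx p_2\theta^2+1-\frac{p_1^2}{p_2}
=1-2\xi^\star p_1+(\xi^\star)^2p_2=\zeta^\star .
$$

\subsection{Conclusion by rotational invariance}
Condition on $\bs$, and let $\mathbf O$ be orthogonal with $\mathbf O\bs=\bs$. Replacing $\bH$ by $\mathbf O\bH$ preserves the law of $\bH$ and the function $\mathcal P$. It therefore preserves $\hx$ and maps $\bd$ to $\mathbf O\bd$. Averaging over $\mathbf O$ shows that $(\bd,\bs)$ has the same law as $(\bd',\bs)$, where
$$
\bd'=\xi_n\bs+\sqrt{\zeta_n}\,\tilde{\bg},\qquad
\tilde{\bg}=\sqrt m\,\frac{\bP_{\bs}^\perp\bg}{\|\bP_{\bs}^\perp\bg\|},
$$
and $\bg\sim\mathcal N(0,\mathbf I_m)$ is independent of $(\bH,\bs)$. With probability at least $1-C\exp(-cn\epsilon^2)$,
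$$\|\tilde{\bg}-\bg\|\le\big|\sqrt m-\|\bP_{\bs}^\perp\bg\|\big|+|\bs^T\bg|/\sqrt m\le\epsilon\sqrt m .$$
Let $\bd''=\xi^\star\bs+\sqrt{\zeta^\star}\bg$. By Step 3 and $\zeta^\star>0$, with probability at least $1-C\exp(-cn\epsilon^4)$,
$$
\mathcal W_2\big(\hat\mu(\bd',\bs),\hat\mu(\bd'',\bs)\big)\le\frac{\|\bd'-\bd''\|}{\sqrt m}
\le|\xi_n-\xi^\star|+\big|\sqrt{\zeta_n}-\sqrt{\zeta^\star}\big|+\epsilon\sqrt{\zeta^\star}=O(\epsilon).
$$
The pairs $(d''_i,s_i)$ are the images of the i.i.d.\ pairs $(g_i,s_i)$ under a fixed linear map. Lemma \ref{lem:iid} thus gives $\mathcal W_2(\hat\mu(\bd'',\bs),\tilde\mu^\star_{ES})=O(\epsilon)$ with probability at least $1-C\exp(-cn\epsilon^4)$. The triangle inequality completes the proof.\qed

\section{Proof of Theorem \ref{th:key}}\label{app:key}
Suppose for a moment that $\br\neq0$, $\bw$ and $\bs$ are deterministic with $|\bw|_n\le1$, and that $\be\sim\mathcal N(0,|\bw|_n^2\bP_{\br}^\perp)$. Then $|\be|_n^2$ is $|\bw|_n^2/n$ times a chi-square variable with $m-1$ degrees of freedom, and $\ip{\be}{\bs}$ is centered Gaussian with variance at most $|\bs|_n^2/n$. In that situation, $\mathcal B$ has probability at most
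\begin{equation}\label{eq:pi}
\pi_n:=C\exp(-cn\epsilon^2),
\end{equation}
with $C,c$ depending only on $\delta$. We prove that the true probability is at most $\sqrt{3\pi_n}$. In Steps 1--3, we assume $\lambda>0$.

\noindent\underline{\it Step 1: Change of variables.} Fix $\bH$. A vector $\bx$ solves \eqref{eq:problem} with residual $\br$ if and only if
\begin{equation}\label{eq:inverse}
\bx=\Pi(-\bH^T\br/\lambda),\qquad \bs=\bH\bx-\br .
\end{equation}
Hence $\bs\mapsto\br$ is a bijection of $\R^m$, and its inverse $T_{\bH}$ is given by \eqref{eq:inverse}. The hyperplanes $[\bH^T\br]_j=\pm\lambda A$ cut $\R^m$ into finitely many cells. On each cell, $T_{\bH}$ is affine with absolute Jacobian
$$
J=\det\big(\mathbf I_m+\lambda^{-1}\bH\mathbf D\bH^T\big),\qquad
\mathbf D={\rm diag}\big(\mathbf 1_{\{|x_j|<A\}}\big).
$$
Let $U\subset\R^m$ be a bounded Borel set, and write $\PP_{\bs}$ to display the dependence on $\bs$. Changing variables for each $\bH$ and using Tonelli's theorem, we get
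\begin{align}
\int_U\PP_{\bs}[\mathcal B]\,d\bs&=\int_{\R^m}\E\big[\mathbf 1_U(T_{\bH}(\br))\,\mathbf 1_{\mathcal B}\,J\big]\,d\br,\label{eq:cv1}\\
{\rm vol}(U)&=\int_{\R^m}\E\big[\mathbf 1_U(T_{\bH}(\br))\,J\big]\,d\br.\label{eq:cv2}
\end{align}
On the right-hand sides, $\br$ is deterministic and $\bH$ has its original Gaussian law. The event $\mathcal B$ is evaluated with $\hx=\bx$ and $\bs$ given by \eqref{eq:inverse}.

\noindent\underline{\it Step 2: Gaussian conditioning.} Fix $\br\ne0$ and condition on $\bH^T\br$. This fixes $\bx$, $\mathbf D$ and $\bw$, and leaves the law of $\bP_{\br}^\perp\bH$ unchanged. If $\bw=0$, then $\mathcal B$ does not occur. Otherwise, write
$$
\bH=\bH_0+\frac{\be\bw^T}{\|\bw\|^2},\qquad
\bH_0=\frac{\br\br^T\bH}{\|\br\|^2}+\bP_{\br}^\perp\bH\bP_{\bw}^\perp .
$$
Conditionally, $\be=\bP_{\br}^\perp\bH\bw$ has law $\mathcal N(0,|\bw|_n^2\bP_{\br}^\perp)$ and is independent of $\bH_0$. Condition on $\bH_0$ as well, and let $\E_{\be}$ be the remaining expectation. Since $\bw\perp\bx$, the vector $\bs=T_{\bH}(\br)=\bH_0\bx-\br$ is now fixed too. So $\E_{\be}[\mathbf 1_{\mathcal B}]\le\pi_n$ by \eqref{eq:pi}.

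\noindent\underline{\it Step 3: Removing the Jacobian.} We have $J=\det(\mathbf M\mathbf M^T)$ with $\mathbf M=[\mathbf I_m,\ \lambda^{-1/2}\bH\mathbf D]$. By the Cauchy--Binet formula, $J=\sum_IY_I^2$, where $Y_I$ runs over the $m\times m$ minors of $\mathbf M$. Under our conditioning, $\mathbf M=\mathbf M_0+\be\bv^T$ with $\mathbf M_0$ and $\bv$ fixed. This perturbation has rank at most one, so each $Y_I$ is affine in $\be$, hence Gaussian. Every Gaussian variable $Y$, centered or not, satisfies $\E[Y^4]\le3(\E[Y^2])^2$. The Cauchy--Schwarz inequality therefore gives
$$
\E_{\be}[\mathbf 1_{\mathcal B}J]\le\sum_I\sqrt{\pi_n\,\E_{\be}[Y_I^4]}\le\sqrt{3\pi_n}\;\E_{\be}[J].
$$
Multiply by $\mathbf 1_U(T_{\bH}(\br))$, which does not depend on $\be$, take expectations, and integrate over $\br$. By \eqref{eq:cv1} and \eqref{eq:cv2},
$\int_U\PP_{\bs}[\mathcal B]\,d\bs\le\sqrt{3\pi_n}\,{\rm vol}(U)$.
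Since $U$ is arbitrary,
\begin{equation}\label{eq:ae}
\PP_{\bs}[\mathcal B]\le\sqrt{3\pi_n}\qquad\text{for every $\lambda>0$ and Lebesgue-almost every $\bs$.}
\end{equation}

\noindent\underline{\it Step 4: Extension to every $\bs$ and to $\lambda=0$.} Keep $n$ fixed, and let $(\lambda,\bs)$ be as in the theorem. Choose pairs $(\lambda_\ell,\bs_\ell)\to(\lambda,\bs)$ with $\lambda_\ell>0$ for which the bound \eqref{eq:ae} holds. Almost surely the limiting problem has a unique minimizer, so compactness of $\mathcal S_x$ gives $\hx_\ell\to\hx$ and $\br_\ell\to\br$.

On $\{\br\ne0\}$, almost surely no entry of $\hx$ is zero. Indeed, if $\hat x_j=0$, then $\br$ equals the residual $\br^{(j)}$ of the problem with column $j$ deleted, and optimality in coordinate $j$ gives $[\bH^T\br^{(j)}]_j=0$. Column $j$ is Gaussian and independent of $\br^{(j)}$, so this has probability zero on $\{\br^{(j)}\ne0\}$.

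Consequently, almost surely on $\{\br\ne0\}$, we have $\bq_\ell=\bq$ for large $\ell$, and then $\bw_\ell\to\bw$ and $\be_\ell\to\be$. The inequalities defining $\mathcal B$ are strict, so $\mathbf 1_{\mathcal B}\le\liminf_\ell\mathbf 1_{\mathcal B_\ell}$ almost surely. Since $\pi_n$ does not depend on $\ell$, Fatou's lemma gives $\PP[\mathcal B]\le\sqrt{3\pi_n}$.\qed

\section{Technical results}\label{app:tech}
\begin{lemma}\label{lem:iid}
Let $(g_i,s_i)_{i\le m}$ be i.i.d.\ with the law $\nu$ of $(G,S)$. For $0<\epsilon\le1$,
$$\PP\big[\mathcal W_2(\hat\mu(\bg,\bs),\nu)>3\epsilon\big]\le C\exp(-cm\epsilon^4).$$
\end{lemma}
\begin{proof}
By \cite[Theorem 1]{fg}, the expected squared $\mathcal W_2$ distance between $\mathcal N(0,1)$ and the empirical law of $\ell$ independent samples from it is at most $C\ell^{-1/2}$. Condition on $\bs$. Let $\nu_{\bs}$ be the product of $\mathcal N(0,1)$ and the empirical law of $\bs$, and let $F(\bg)=\mathcal W_2(\hat\mu(\bg,\bs),\nu_{\bs})$. Coupling the groups $s_i=1$ and $s_i=-1$ separately gives $\E[F^2]\le Cm^{-1/2}$. We may assume that this is at most $\epsilon^2$, since otherwise the claim holds by enlarging the prefactor. As $F$ is $m^{-1/2}$-Lipschitz, Gaussian concentration gives $\PP[F>2\epsilon]\le\exp(-m\epsilon^2/2)$. Finally, $\mathcal W_2(\nu_{\bs},\nu)^2\le2|\bar s|$, and Hoeffding's inequality gives $\PP[2|\bar s|>\epsilon^2]\le2\exp(-m\epsilon^4/8)$.
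\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scalar}]
For $\alpha>0$, put $X_\alpha=\Pi(G/\alpha)$, $\tau_\alpha=\sqrt{(1+\E[X_\alpha^2])/\delta}$ and $\beta_\alpha=2\delta\tau_\alpha-2\E[GX_\alpha]$. We must solve
$$\beta_\alpha(\alpha-1/\tau_\alpha)=2\lambda\qquad\text{with }\beta_\alpha>0 .$$
Both factors are continuous. The second is negative for small $\alpha$. As $\alpha\to\infty$, they tend to $2\sqrt\delta$ and $\infty$. The product therefore has a largest zero $\alpha_0$. On $(\alpha_0,\infty)$, both factors are positive and the product takes every positive value. This settles $\lambda>0$. If $\delta\ge1$, then $\delta\tau_\alpha>\sqrt{\E[X_\alpha^2]}\ge\E[GX_\alpha]$, so $\beta_\alpha>0$ for all $\alpha$, and $\alpha_0$ settles $\lambda=0$.

On $(0,\infty)^2$, the function $\varphi$ is strictly concave in $\beta$. It is strictly convex in $\tau$, because $1/\tau$ is strictly convex and $x^2/\tau$ is jointly convex. The inner minimum is attained only at $x=X$, and the envelope theorem shows that \eqref{eq:system} is equivalent to $\nabla\varphi=0$. Thus every positive solution is a saddle point, and there is at most one.
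\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem \ref{th:main} gives $\|\kappa\bd-\bs\|^2/m\to\zeta^\star/(\xi^\star)^2$ in probability. This variable is at most $C(1+\|\bH\|^2)$, which is bounded in $L^2$ uniformly in $n$ \cite{vershynin}. Its expectation therefore converges too, which gives the first limit. Given $(\bH,\bs)$, the bit errors are independent with probabilities $Q(s_id_i/\sigma)$. By Hoeffding's inequality and Theorem \ref{th:main}, the BER converges in probability to
$\E\,Q\big((\xi^\star+\sqrt{\zeta^\star}G)/\sigma\big)=Q\big(\xi^\star/\sqrt{\zeta^\star+\sigma^2}\big)$.
\end{proof}

\end{document}
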